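# Temporal Trees Confirm Their Own Calendar: Spurious HAR Recovery by Tree-Based Lag Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to realized variances, the tree-based estimator StarTime often returns exactly the daily, weekly and monthly lag groups of the HAR model. We ask what it returns when the data have no such horizons, and prove that it can return the same groups. With the standard 20-lag tree, this happens on an open set of tuning parameters for every stationary long-memory fractional noise and for a class of rough processes. For trees of any depth and small memory parameter, we find the sharp threshold below which a tree produces its own HAR cascade. Along a sequence of fractional noises, the BIC-tuned procedure reports a five-day week with one tree and a four-day week with another, on the same data and with probability tending to one, while a likelihood ratio test rejects both.

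**JEL-Classification.** C22, C52, C58

## 1 Introduction

Volatility forecasts commonly summarize the past by a daily, a weekly and a monthly average, as in the Heterogeneous Autoregressive (HAR) model of Corsi (2009). These horizons may be features of the data, or they may only approximate a smooth lag profile. Corillon, Smeekes and Wilms (2026) address the issue with StarTime, which adapts the tree penalty of Yan and Bien (2021) to lags arranged in days, weeks and months. On U.S. stocks it often recovers the HAR groups exactly, and they read this as data-driven support for the HAR structure. The weight of this evidence depends on what StarTime returns when no horizon is special.

Earlier selection studies are less favorable to the HAR model. Audrino and Knaus (2016) prove that the Lasso recovers its lags when it is true, but do not fully find them in data. Audrino, Huang and Okhrin (2019) reject its restrictions in most cases. The main alternatives are long memory (Baillie et al., 2019) and roughness (Gatheral et al., 2018; Shi and Yu, 2023; Bennedsen et al., 2026). It has been known since Corsi (2009) that a HAR model can approximate long memory. This does not imply that a selection procedure would choose its groups over the many others available.

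The theory of pattern recovery mainly concerns patterns that are present in the data. It covers the Lasso (Zhao and Yu, 2006; Wainwright, 2009), fusion penalties (Qian and Jia, 2016; Ortelli and van de Geer, 2018) and tree aggregation (Li and Wang, 2026). Shao, Bien and Javanmard (2021) control false splits in a tree by testing. For StarTime, Corillon et al. (2026) give error bounds. We know of no result identifying the groups that a temporal tree selects under the alternatives to the HAR model.

We give three such results. First, the standard tree yields the exact HAR groups for a nonparametric class of processes, which includes fractional noise with any $0<d<1/2$. Second, for small $d$ we characterize the trees that yield their own HAR cascade. For binary trees on $N$ lags, the boundary is $N^d=1/\log(9/8)$. Third, we prove that the complete BIC-tuned procedure selects the HAR groups along a sequence of fractional noises. Given 40 lags it also discards the last 20, as it does in the robustness check of Corillon et al. (2026).

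Table 1 illustrates the effect. With a five-day week, StarTime fuses lags 2 and 5, whose coefficients are 0.125 and 0.034. It separates lags 5 and 6, whose coefficients are 0.034 and 0.026. When the tree changes, the break moves with it.

*Table 1. Population coefficients for fractional noise with $d=0.4$ and 20 lags. StarTime uses $(\lambda_1,\lambda_2)=(0.053,0)$ and stays constant after lag 7.*

| Lag | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Best linear predictor | .408 | .125 | .068 | .045 | .034 | .026 | .022 |
| StarTime, five-day week | .325 | .085 | .085 | .085 | .085 | .015 | .015 |
| StarTime, four-day week | .317 | .105 | .105 | .105 | .016 | .016 | .016 |

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives a numerical illustration. Section 5 concludes.

## 2 Temporal Trees and the HAR Pattern

### 2.1 Estimator

Let $y_t$ be stationary and ergodic, with mean zero, variance one and autocorrelations $\rho_j$. We regress $y_t$ on $N$ lags using $T$ observations, and assume that $\Sigma=(\rho_{i-j})_{i,j\le N}$ is positive definite.

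A temporal tree is specified by horizons $1=n_1<\dots<n_L=N$, where $L\ge2$ and the branching numbers $n_{l+1}/n_l$ are integers. Its nodes at level $l$ are the consecutive intervals of $n_l$ lags that partition $\{1,\dots,N\}$. The *standard tree* has horizons $(1,5,20)$.

Let the columns of $A$ be the node indicators, and put $\Omega(\beta)=\min\{\|\gamma\|_1:A\gamma=\beta\}$. For $\lambda=(\lambda_1,\lambda_2)\ge0$, StarTime is

$$
\tilde\beta_\lambda=\arg\min_\beta\Big\{\tfrac12\beta^\top\hat\Sigma\beta-\hat c^\top\beta+\lambda_1\Omega(\beta)+\lambda_2\|\beta\|_1\Big\},\tag{1}
$$

where $\hat\Sigma=X^\top X/T$, $\hat c=X^\top y/T$ and $X$ is the matrix of lags. The *population solution* replaces $(\hat\Sigma,\hat c)$ by $(\Sigma,\rho)$, with $\rho=(\rho_1,\dots,\rho_N)^\top$. Lags sharing a non-zero coefficient form a *group*. Post StarTime refits the groups by least squares.

### 2.2 The HAR Pattern

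We call $S_l=\{1,\dots,n_l\}$ the *spine nodes* and all other nodes *side nodes*. The *blocks* are $B_1=\{1\}$ and $B_l=S_l\setminus S_{l-1}$. A vector has the *HAR pattern* of the tree if it equals $b_l$ on $B_l$, with $b_1>\dots>b_L>0$. For the standard tree, this is the HAR model with positive daily, weekly and monthly weights.

For a vector $x$ and a set of lags $u$, write $x(u)=\sum_{j\in u}x_j$ and $\bar x(u)=x(u)/|u|$. Each side node lies in one block. For $u\subseteq B_l$, define

$$\Delta_u(x)=x(u)-|u|\,\bar x(B_l).$$

By Lemma 1 in Appendix A.1, a vector $\beta$ with the HAR pattern is the population solution if and only if $r=\rho-\Sigma\beta$ satisfies

$$r(B_l)=\lambda_2|B_l|+\lambda_1\mathbb 1\{l=1\}\quad\text{for all } l,\tag{2}$$

$$|\Delta_u(r)|\le\lambda_1\quad\text{for all side nodes } u.\tag{3}$$

If such a vector exists and (3) is strict, we say that the process *confirms the tree at $\lambda$*. The set of such $\lambda$ is open, and at each of them $\tilde\beta_\lambda$ has exactly the HAR pattern with probability tending to one.

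*Remark 1.* On the HAR pattern, $\Omega(\beta)=\beta_1$. Once the first coefficient is paid for, downward steps at the tree's own horizons are free. This asymmetry drives all our results.

## 3 Theoretical Properties

Our leading example is Gaussian ARFIMA$(0,d,0)$ noise, denoted FN$(d)$. Its autocorrelations are $\rho_j=\prod_{k=1}^j(k-1+d)/(k-d)$ (Hosking, 1981). Appendix A.1 contains the lemmas and Appendix A.2 the proofs of the main results.

### 3.1 The Standard Tree

Let $g_j=\rho_{j-1}-\rho_j$, and define *local memory parameters* $d_j$ by

$$\frac{g_{j+1}}{g_j}=\frac{j-1+d_j}{j+1-d_j}.$$

For FN$(d)$, every $d_j$ equals $d$. Let $f_j=\frac15\sum_{k=1}^5\rho_{j-k}$ be the covariance of lag $j$ with the weekly average.

**Assumption 1.**

(i) $g_1,\dots,g_{20}$ are positive, and $d_1,\dots,d_{19}$ all lie in the same one of the intervals $I_1=(0,\frac3{10}]$, $I_2=[\frac3{10},\frac12]$ and $I_3=[\frac12,\frac23]$.

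(ii) With $d^+$ the upper end of that interval, $\sum_{j=6}^{20}\rho_j\ge\frac54d^+\sum_{j=6}^{20}f_j>0$.

Part (i) describes roughly hyperbolic decay, with an exponent that may change from lag to lag. Part (ii) requires enough persistence.

**Theorem 1.** *Every process satisfying Assumption 1 confirms the standard tree on a non-empty open set of tuning parameters.*

**Corollary 1.** *The conclusion of Theorem 1 holds, after scaling to unit variance, for:*

*(i) FN$(d)$, for every $0<d<1/2$;*

*(ii) FN$(d)$ with $0<d\le0.3$ plus independent i.i.d. noise of any finite variance;*

*(iii) the rough process $y_t=\phi y_{t-1}+e_t$, where $e_t$ is FN$(H-\frac12)$, for every $0<H<1/6$ and all $\phi<1$ sufficiently close to one.*

Thus both the long-memory and the rough account of volatility predict that the exact HAR groups occur among the StarTime solutions.

### 3.2 Trees of Arbitrary Depth

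Put $z_j=1/j$. For any temporal tree, define

$$\Lambda=1-\bar z(B_2),\qquad \Gamma_d=\max_{l\ge2}\ \max_{\text{nodes }u\subseteq B_l}\ n_l^{\,d}\,|\Delta_u(z)|.$$

To first order, the daily component enters when $\lambda_1$ falls to $d\Lambda$, and the first side node enters at $d\Gamma_d$.

**Theorem 2.** *For every $K\ge2$ and $\epsilon>0$ there is $d_0>0$ with the following property. Let $y_t$ be FN$(d)$ with $0<d\le d_0$, and take a tree of any depth with branching numbers at most $K$.*

*(i) If $\Gamma_d+\epsilon\le\lambda_1/d\le\Lambda-\epsilon$, the process confirms the tree at $(\lambda_1,0)$.*

*(ii) With probability tending to one as $T\to\infty$, every $\lambda\ge0$ at which $\tilde\beta_\lambda$ has the HAR pattern satisfies $\Gamma_d-\epsilon\le\lambda_1/d\le\Lambda+\epsilon$.*

**Corollary 2.**

*(i) For all sufficiently small $d>0$, FN$(d)$ confirms every tree with branching numbers at most 12 and $N\le1.02^{1/d}$, at the same point $\lambda=(0.49d,0)$.*

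*(ii) Consider binary trees with $d\to0$ and $N^d\to\tau$. If $\tau<1/\log(9/8)\approx8.49$, then eventually FN$(d)$ confirms the tree at some $\lambda$. If $\tau>1/\log(9/8)$, then eventually it does so at no $\lambda$.*

In part (i), one process and one tuning parameter support weeks of every length from 2 to 12 days.

### 3.3 Tuning by the BIC

For $T>N$, Corillon et al. (2026) use a $10\times10$ logarithmic grid. Each $\lambda_i$ runs from $\lambda_i^{\max}$ down to $10^{-4}\lambda_i^{\max}$, where $\lambda_1^{\max}=\|A^\top\hat c\|_\infty$ and $\lambda_2^{\max}=\|\hat c\|_\infty$. They minimize $T\log(\mathrm{RSS}/T)+Q\log T$, where RSS is the residual sum of squares of Post StarTime and $Q$ is its number of groups.

For a fixed process, the BIC eventually prefers any available model that fits better. We therefore work at the scale where fit and complexity have the same order.

**Theorem 3.** *Let the data be FN$(d_T)$, with $d_T>0$ and $Td_T^2/\log T\to\kappa\in[9,19]$. With probability tending to one, the groups selected by BIC-tuned Post StarTime are, simultaneously:*

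*(i) $\{1\},\{2,\dots,5\},\{6,\dots,20\}$ for the tree $(1,5,20)$;*

*(ii) the same groups, with lags 21 to 40 set to zero, for the tree $(1,5,20,40)$;*

*(iii) $\{1\},\{2,3,4\},\{5,\dots,20\}$ for the tree $(1,4,20)$.*

*In each case, the likelihood ratio statistic against the unrestricted autoregression diverges in probability.*

Parts (i) and (ii) match the patterns reported by Corillon et al. (2026) for 1000-day windows. It is well known that consistent selectors overlook small effects (Leeb and Pötscher, 2005). Theorem 3 identifies the model selected instead, and shows that the tree determines it.

*Remark 2.* The effect is not common to all fusion penalties. If the columns of $A$ are the indicators of all intervals $\{1,\dots,n\}$, then (1) is a fused Lasso. In the setting of Theorem 3, the argument of Lemma 4(a)–(b), with single-lag blocks, shows that its only non-trivial group is a run starting at lag 1. With probability tending to one, it gives the HAR groups at no $\lambda$.

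## 4 Numerical Illustration

Conditions (2) and (3) give the exact range of $\lambda_1$ for any given process. Table 2 evaluates them for FN$(0.4)$.

*Table 2. Population results for FN$(0.4)$ with $\lambda_2=0$.*

| Tree | Confirmed for $\lambda_1$ in | Refitted daily, weekly, monthly weights |
|---|---|---|
| $(1,5,20)$ | $(0.029,\,0.161)$ | $0.357,\ 0.275,\ 0.268$ |
| $(1,4,20)$ | $(0.030,\,0.143)$ | $0.337,\ 0.275,\ 0.290$ |

Both ranges span more than the grid ratio $10^{4/9}\approx2.78$, and both contain the population grid point $0.053$.

The log prediction variance of the five-day HAR model exceeds that of the unrestricted AR(20) by $0.0046$. At $T=1000$, the BIC charges $\log T/T=0.0069$ per group. Evaluated at population moments, it therefore prefers this HAR model to every model with four or more groups.

## 5 Conclusion

A temporal tree can produce its own HAR model from a process with no preferred horizon. Exact recovery of the daily, weekly and monthly groups therefore does not, by itself, distinguish the HAR model from long memory or roughness. This does not show that the HAR model is false for realized variances, or that StarTime forecasts poorly. It does suggest a simple check: refit with another week length and see whether the break moves.

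Our results have limits. Theorem 1 allows strong persistence but does not say what the BIC selects. Theorem 2 requires small $d$, and Theorem 3 lets $d$ shrink with $T$. Finite-sample selection probabilities under strong persistence remain open.

## Appendix A: Theory

### A.1 Preliminary Results

Lemma 1 is a primal–dual construction of the kind used by Wainwright (2009). Lemma 2 is the classical monotone likelihood ratio argument.

**Lemma 1 (HAR Certificate).** *A vector with the HAR pattern is the population solution if and only if (2) and (3) hold. The same is true for any positive definite matrix and any vector in place of $(\Sigma,\rho)$. If (3) is strict, the solution keeps the HAR pattern under small changes of $(\Sigma,\rho,\lambda)$.*

*Proof.* Any $\gamma$ with $A\gamma=\beta$ has $\sum_l\gamma_{S_l}=\beta_1$, so $\Omega(\beta)\ge\beta_1$. Equality is attained by $\gamma_{S_l}=b_l-b_{l+1}>0$, with $b_{L+1}=0$ and zeros at the side nodes. Hence $\beta$ is optimal if and only if this $\gamma$ is optimal for the problem written in terms of $\gamma$.

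Since $\beta>0$, the subgradient conditions say that $r(u)-\lambda_2|u|$ equals $\lambda_1$ on the spine and lies in $[-\lambda_1,\lambda_1]$ elsewhere. These are (2) and (3). Finally, (2) is a non-singular linear system in $(b_l)$, so all strict inequalities survive small perturbations. ∎

Since $(\hat\Sigma,\hat c)\to(\Sigma,\rho)$ almost surely, this also proves the claims following (3).

**Lemma 2 (Monotone Ratios).** *Let $g_k>0$ and $p_k,q_k\ge0$, with $q\ne0$. Suppose $p_k/q_k\in[0,\infty]$ is non-decreasing over the indices with $p_k+q_k>0$. Then $\sum p_kg_k/\sum q_kg_k$ is non-decreasing in each ratio $g_{j+1}/g_j$.*

*Proof.* Raising one ratio multiplies all $g_k$ with $k>j$ by a common factor $t$. Splitting both sums at $j$ gives $(p'+tp'')/(q'+tq'')$, and the assumption implies $p''q'\ge p'q''$. ∎

For FN$(d)$ with $|d|<1/2$, induction on $h$ gives

$$G_h:=\tfrac12+\rho_1+\dots+\rho_h=\tfrac12\prod_{k=1}^h\frac{k+d}{k-d},\qquad \rho_h=\frac{2dG_h}{h+d}.\tag{A.1}$$

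In Lemma 3 and the proof of Theorem 2, $d>0$ is small, and $C$ and the $O$-terms depend only on $K$. We call level $l$ *low* if $n_l^d\le32K^2$. There are at most $C/d$ low levels.

**Lemma 3 (Residual Expansion).** *Let $y_t$ be FN$(d)$, let $\beta$ equal $b_l\ge0$ on $B_l$, and put $r=\rho-\Sigma\beta$. Suppose that for each $l$, either $b_l=0$ or $r(B_l)\ge0$. Let $M_l=1-\sum_{k<l}|B_k|b_k$. Then $b_l\le Cd/n_l$ for all $l$, and at every low level*

$$\sum_{j\in B_l}\big|r_j-n_l^{2d}(dM_lz_j-b_l)\big|\le Cd^2.\tag{A.2}$$

*If also $\sum_{k<l}|r(B_k)|=O(d)$, then for $u\subseteq B_l$,*

$$M_l=n_l^{-d}+O(d),\qquad \Delta_u(r)=d\,n_l^d\,\Delta_u(z)+O(d^2).\tag{A.3}$$

*Proof.* Taking logarithms in (A.1) gives, uniformly in $h$,

$$G_h=\tfrac12(h+1)^{2d}(1+O(d))\quad(h\ge0),\qquad\rho_h=dh^{2d-1}(1+O(d))\quad(h\ge1).$$

Write $n=n_{l-1}$, with $n_0=0$. For $j\in B_l$ we have $\sum_{i\in B_l}\rho_{j-i}=G_{j-n-1}+G_{n_l-j}$. Since $1-x^{2d}\le2d\log(1/x)$ on $(0,1]$,

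$$\sum_{j\in B_l}\Big|\sum_{i\in B_l}\rho_{j-i}-n_l^{2d}\Big|\le Cd\,n_l^{2d}\sum_{h\le n_l}\Big(1+\log\frac{n_l}h\Big)\le Cd\,n_l^{1+2d}.\tag{A.4}$$

All correlations are positive and $|B_l|\ge n_l/2$. Thus $r(B_l)\ge0$ implies

$$b_l|B_l|n_l^{2d}(1-Cd)\le\rho(B_l)\le Cd\,n_l^{2d}.$$

So $b_l\le Cd/n_l$ for every $l$, and $\beta_i\le Cd/i$ for every $i$.

For $j\in B_l$, decompose

$$r_j=M_l\rho_j-b_l\sum_{i\in B_l}\rho_{j-i}-\sum_{i\le n}\beta_i(\rho_{j-i}-\rho_j)-\sum_{i>n_l}\beta_i\rho_{i-j}.$$

At a low level, $n_l^{2d}\le C$ and $|M_l|\le C$. In $\ell_1(B_l)$, the first term is therefore within $Cd^2$ of $n_l^{2d}dM_lz_j$. By (A.4), the second is within $Cd^2$ of $n_l^{2d}b_l$.

The third term is non-negative, and its sum over $j\in B_l$ is at most

$$\sum_{i\le n}\beta_i\sum_{h=n-i+1}^n\rho_h\le Cd^2\sum_{\substack{i,h\le n\\ i+h>n}}\frac1{ih}\le Cd^2.$$

The last step uses $1/(ih)\le(1/i+1/h)/n$.

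In the fourth term, at most $\min(h,n_l)$ pairs have $i-j=h$, and each has $i>\max(h,n_l)$. Its sum over $j$ is thus at most

$$Cd^2\sum_{h\ge1}\frac{\min(h,n_l)}{\max(h,n_l)}h^{2d-1}\le Cd^2n_l^{2d}\le Cd^2.$$

This proves (A.2). Summing over a low block gives

$$M_{k+1}=(1-d\,z(B_k))M_k+n_k^{-2d}r(B_k)+O(d^2).$$

Iterate over the at most $C/d$ levels below $l$. Since $\sum_{k<l}z(B_k)=\log n_l+O(1)$,

$$M_l=\prod_{k<l}(1-d\,z(B_k))+O(d)=n_l^{-d}+O(d).$$

The second part of (A.3) follows from (A.2), because $\Delta_u$ annihilates constants and is bounded by the $\ell_1(B_l)$ norm. ∎

**Lemma 4 (Orthogonal Design).** *In (1), let $\hat\Sigma=I$, and let $\hat c=\zeta$ be positive and strictly decreasing. Put $\Lambda_\zeta=\zeta_1-\bar\zeta(B_2)$, and let $\Gamma_\zeta$ be the maximum of $|\Delta_u(\zeta)|$ over side nodes. Assume $\Gamma_\zeta<\zeta_1-\zeta_2$.*

*(a) The solution at $(\lambda_1,\lambda_2)$ is the solution at $(\lambda_1,0)$, soft-thresholded by $\lambda_2$.*

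*(b) If $\lambda_1\ge\Gamma_\zeta$, the solution at $(\lambda_1,0)$ equals $\min\{\bar\zeta(B_l),t\}$ on $B_l$. Here $t\ge0$ is the smallest number with $\sum_l|B_l|(\bar\zeta(B_l)-t)_+\le\lambda_1$.*

*(c) If $\lambda_1<\Lambda_\zeta$, each entry of that solution in $B_l$ exceeds each entry in $B_{l+1}$.*

*Proof.* (a) We follow the fused Lasso argument of Friedman et al. (2007). Take an optimal $\gamma$ at $(\lambda_1,0)$ and give node $u$ the value $\sum_{u'\supseteq u}\gamma_{u'}$. Soft-threshold all node values. Each new $\gamma_u$ is zero or has its old sign, so the old subgradient of $\|\gamma\|_1$ remains valid. The amount removed from the leaves is a subgradient of $\lambda_2\|\cdot\|_1$ at the new $\beta$. Hence the new vector is optimal.

(b) Let $e$ equal $(\bar\zeta(B_l)-t)_+$ on $B_l$, and represent the candidate by non-negative weights on the spine. Its residual satisfies $r(S_l)=e(S_l)\in[0,\lambda_1]$, with value $\lambda_1$ whenever $\gamma_{S_l}>0$.

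For a side node, $r(u)=\Delta_u(\zeta)+e(u)$ and $0\le e(u)\le\lambda_1-e_1$. Since $e_1\ge\min(\lambda_1,\Lambda_\zeta)\ge\Gamma_\zeta$, we get $|r(u)|\le\lambda_1$.

(c) For $\lambda_1\ge\Gamma_\zeta$, apply (b). Otherwise, solve the problem separately on each $B_l$ with $l\ge2$, using its side nodes and an unpenalized constant $\nu_l$. Clipping the node values to the range of $\zeta$ on $B_l$ increases neither loss nor penalty. We may therefore take all of them, including $\nu_l$, in that range.

Set $\beta_1=\nu_1=\zeta_1-\lambda_1>\zeta_2$ and $\nu_{L+1}=0$. Then $\gamma_{S_l}=\nu_l-\nu_{l+1}>0$. Residuals sum to zero on each $B_l$ with $l\ge2$, so $r(S_l)=\lambda_1$. The side-node conditions are those of the block problems. The combined vector is thus optimal, and it has the stated order. ∎

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** We find a point at which the daily and monthly components are both about to enter, and show that no side node is.

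*Step 1: The boundary point.* Let

$$\theta=\frac{\bar\rho(B_2)-\bar\rho(B_3)}{\bar f(B_2)-\bar f(B_3)},\qquad\beta=\frac\theta5\mathbb 1_{S_2},\qquad r=\rho-\theta f.$$

Then $\bar r(B_2)=\bar r(B_3)$. So (2) holds with $\lambda_2=\bar r(B_3)$ and

$$\lambda_1=r_1-\bar r(B_2)=D+\theta\,\frac{3g_2+4g_3+3g_4}{20},\qquad D:=\frac{4g_2+3g_3+2g_4+g_5}4.$$

For $m\in\{10,15\}$, write

$$P_m(x)=\Delta_{\{6,\dots,m\}}(x)=\sum_j w_m(j)(x_j-x_{j+1}).$$

Here $w_m(j)=(\min(m,j)-5)(20-\max(m,j))/15$ for $5\le j\le20$, and $w_m(j)=0$ otherwise. Define

$$x_m=P_m(\rho)/D,\qquad v_m=P_m(f)/D,\qquad s=(\rho_6-\rho_{20})/D.$$

*Step 2: Monotonicity.* We claim that $\theta$, $s$, $x_m$, $x_m/v_m$, $x_{15}/x_{10}$ and $v_{15}/v_{10}$ are non-decreasing in every $d_j$. Each is a ratio of linear forms in $g$, so it suffices to check the condition of Lemma 2.

For $\theta$, the coefficients of $g_k$, multiplied by 300, are:

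| $k$ | 1 | 2 | 3 | 4 | 5 | 6 to 16 | 17 | 18 | 19 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|
| Numerator | 0 | 0 | 75 | 150 | 225 | $20(21-k)$ | 80 | 60 | 40 | 20 |
| Denominator | 60 | 161 | 228 | 261 | 260 | $20(18-k)$ | 24 | 12 | 4 | 0 |

Their ratio is non-decreasing. For $s$ and $x_m$, the numerator involves only $k\ge7$ and the denominator only $k\le5$.

The coefficient of $g_k$ is $w_m(k-1)$ in $P_m(\rho)$ and $\frac15\sum_{i=0}^4w_m(k+i)$ in $P_m(f)$. Their ratio is non-decreasing because $w_m$ is log-concave.

Finally, $w_{15}/w_{10}$ is non-decreasing. So is the ratio of their moving sums, since each shift drops the term with the smallest ratio and adds one with the largest. This proves the claim.

Each quantity therefore lies between its values at the two ends of the interval in Assumption 1, marked by superscripts $-$ and $+$. These values are explicit rational numbers, obtained by setting all $d_j=d$. They are given below to three decimals. The first row is the limit $d\downarrow0$, where $\rho_j\propto1/j$ for $j\ge1$.

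| $d$ | $\theta$ | $x_{10}$ | $x_{15}$ | $v_{10}$ | $v_{15}$ | $s$ |
|---|---|---|---|---|---|---|
| $0$ | 0 | 0.306 | 0.234 | 0.845 | 0.557 | 0.172 |
| $3/10$ | 0.368 | 0.933 | 0.772 | 1.716 | 1.289 | 0.513 |
| $1/2$ | 0.610 | 1.886 | 1.647 | 2.807 | 2.299 | 1.032 |
| $2/3$ | 0.797 | 3.330 | 3.043 | 4.266 | 3.745 | 1.827 |

In particular $0<\theta<\frac54d^+<1$. Hence $\lambda_1>D>0$, and $\lambda_2>0$ by Assumption 1(ii).

*Step 3: Side nodes.* Note that $g_k$ is decreasing, since all $d_j<1$.

*Days 2 to 5.* We have $\rho_j<\rho_1$ and $f_1\le f_j\le f_3$. Thus $r_j<r_1$, which means $\Delta_{\{j\}}(r)<\lambda_1$. In the other direction,

$$-\Delta_{\{j\}}(r)\le\bar\rho(B_2)-\rho_5+\theta\big(f_3-\bar f(B_2)\big)=\frac{g_3+2g_4+3g_5}4+\theta\,\frac{g_2+4g_3+g_4}{20}<\lambda_1.$$

*Weeks 2 and 4.* Here $|\Delta_u(r)|/D=x_m|1-\theta v_m/x_m|$, with $m=10$ and $m=15$ respectively. By Step 2 this is at most

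$$x_m^+\max\Big\{1-\theta^-\frac{v_m^+}{x_m^+},\ \theta^+\frac{v_m^-}{x_m^-}-1\Big\}.\tag{A.5}$$

*Week 3.* Here $\Delta_u(r)/D=\theta(v_{10}-v_{15})-(x_{10}-x_{15})$. Both differences are positive, by Step 2 and the last row of the table. Hence $|\Delta_u(r)|/D$ is at most

$$\frac{x_{10}^+}{x_{10}^-}\max\big\{x_{10}^--x_{15}^-,\ \theta^+(v_{10}^--v_{15}^-)\big\}.\tag{A.6}$$

*Days 6 to 20.* On $B_3$, $r=(1-\theta)\rho-\theta(f-\rho)$ is a difference of two decreasing sequences. Its range is at most the larger of their ranges. Also $f\ge\rho$ on $B_3$, and $f_6-\rho_6=\frac15\sum_{k=2}^6(k-1)g_k\le\frac65D$ because $g$ decreases. Hence $|\Delta_{\{j\}}(r)|/D$ is at most

$$\max\big\{(1-\theta^-)s^+,\ \tfrac65\theta^+\big\}.\tag{A.7}$$

Substituting the endpoint values gives the following upper bounds.

| Interval | (A.5) | (A.6) | (A.7) |
|---|---|---|---|
| $I_1$ | 0.94 | 0.33 | 0.52 |
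| $I_2$ | 0.86 | 0.53 | 0.74 |
| $I_3$ | 0.76 | 0.72 | 0.96 |

All are below one, so (3) is strict at every side node.

*Step 4: Perturbation.* For small $\eta>0$, take $\beta=\eta\mathbb 1_{S_1}+(\theta_\eta/5)\mathbb 1_{S_2}+\eta\mathbb 1_{S_3}$. Choose $\theta_\eta$ so that $\bar r(B_2)=\bar r(B_3)$, which is possible because $\bar f(B_2)>\bar f(B_3)$. Define $\lambda$ by (2).

All these quantities are continuous in $\eta$. Thus $\beta$ has the HAR pattern, $\lambda>0$, and (3) is strict. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** (i) Only Assumption 1(ii) needs checking. Apply Lemma 2 with $\rho_k$ in place of $g_k$. The coefficient ratio in $\rho(B_3)/f(B_3)$ is zero for $k\le5$, one for $6\le k\le15$, and increasing thereafter. So $\rho(B_3)/f(B_3)$ is non-decreasing in $d$. Its limit at $d=0$ is $0.611>\frac54\cdot\frac3{10}$, and its value at $d=0.3$ is $0.856>\frac54\cdot\frac12$.

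(ii) The noise lowers $d_1$ within $(0,d]$. It changes neither the other $d_j$ nor $\rho(B_3)/f(B_3)$.

(iii) We have $|1-\phi e^{i\omega}|^2\ge\phi|1-e^{i\omega}|^2$. Dominated convergence in the spectral representation gives

$$\mathbb E(y_t-y_{t-j})^2\to\mathrm{Var}(e_1+\dots+e_j)\quad\text{as }\phi\uparrow1.$$

The increments in $j$ of this limit are proportional to $G_{j-1}>0$, computed with memory parameter $H-\frac12$. By (A.1), $d_j\to H+\frac12$, which is interior to $I_3$. By Fatou's lemma the variance of $y_t$ diverges. So $\rho_j\to1$, and $\rho(B_3)/f(B_3)\to1>\frac56$. ∎

**Proof of Theorem 2.** For $l\ge3$, let $u$ be the first node of level $l-2$ in $B_l$, and put $h=n_{l-2}$. The mean of $z$ on $B_l$ is at most its mean on the first $2h$ lags of $B_l$. Therefore

$$\Delta_u(z)\ge\frac12\sum_{j\in u}(z_j-z_{j+h})\ge\frac{h^2}{8n_{l-1}^2}\ge\frac1{8K^2}.\tag{A.8}$$

(i) Here $\Gamma_d\le1$, so all levels are low by (A.8). Let $\beta$ minimize $\frac12\beta^\top\Sigma\beta-\rho^\top\beta+\lambda_1\beta_1$ over non-negative vectors that are constant on blocks. Whenever $b_l>0$, we have $r(B_l)=\lambda_1\mathbb 1\{l=1\}$. Whenever $b_l=0$, we have $r(B_l)\le\lambda_1\mathbb 1\{l=1\}$. In particular, Lemma 3 applies.

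We show by induction that every $b_l$ is positive. If $b_1=0$, then $r_1=d+O(d^2)>\lambda_1$, a contradiction. If $b_1,\dots,b_{l-1}>0$, then (A.3) holds at level $l$. In that case $b_l=0$ would give

$$r(B_l)=d\,n_l^dz(B_l)+O(d^2)>0,$$

since $z(B_l)\ge\frac12$. This is again a contradiction. Thus (2) holds with $\lambda_2=0$.

Lemma 3 now gives $b_1=d-\lambda_1+O(d^2)$ and

$$b_l=d\,n_l^{-d}\,\bar z(B_l)(1+O(d)),\qquad l\ge2.$$

Hence $b_1-b_2\ge\epsilon d-O(d^2)>0$. For $l\ge2$ we have $\bar z(B_{l+1})\le(\log2)/n_l\le(\log2)\bar z(B_l)$, so $b_{l+1}<b_l$. Finally, (A.3) gives $|\Delta_u(r)|\le d\Gamma_d+O(d^2)<\lambda_1$ at every side node.

(ii) First suppose that a block-constant vector with $b_1\ge\dots\ge b_L\ge0$ satisfies (2) and (3) for some $\lambda\ge0$. Since $r\le\rho$,

$$\lambda_1\le\rho_1\le2d,\qquad\lambda_2\le\bar\rho(B_L)\le CdN^{2d-1}\le Cd\,n_l^{2d-1}\quad\text{for all } l.$$

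At a low level, $\sum_{k<l}|r(B_k)|\le\lambda_1+\lambda_2n_l=O(d)$. So (A.3) holds there.

If some level were not low, the last low level would have $n_l^d\ge32K^{2-d}\ge24K^2$, and $l\ge3$. Then (3), (A.3) and (A.8) would give $\lambda_1\ge3d-O(d^2)$, contradicting $\lambda_1\le2d$. So all levels are low, and (3) gives $\lambda_1\ge d\Gamma_d-O(d^2)$.

At the first two levels, (2) and (A.2) give $0\le b_1-b_2=d\Lambda-\lambda_1+O(d^2)$. Altogether,

$$\Gamma_d-Cd\le\lambda_1/d\le\Lambda+Cd.\tag{A.9}$$

Now take $Cd_0<\epsilon$ and a sample path on which $(\hat\Sigma,\hat c)\to(\Sigma,\rho)$. Suppose that for infinitely many $T$, a HAR solution occurs with $\lambda_1/d$ violating the stated bounds. These solutions are bounded, because $\tilde\beta^\top\hat\Sigma\tilde\beta\le2\hat c^\top\tilde\beta$. Their tuning parameters are bounded, because $\lambda_1+\lambda_2$ equals the first residual covariance. A limit point satisfies (2) and (3) but violates (A.9), which is impossible. ∎

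**Proof of Corollary 2.** (i) Let $B_l=\{n+1,\dots,kn\}$ with $2\le k\le12$. A node $u\subseteq B_l$ has $x:=|u|/n\le1$.

Put $\tilde z_j=\int_{j-1}^jdt/t$, and let $p$ consist of the first $|u|$ lags of $B_l$. Both $z$ and $\tilde z-z$ decrease, so

$$\Delta_u(z)\le\Delta_p(z)\le\Delta_p(\tilde z)=\log(1+x)-\frac{x\log k}{k-1}\le\log2-\frac{\log12}{11}<0.468.$$

Also $-\Delta_u(z)\le\frac{\log k}{k-1}-\frac1k<0.22$. Thus $\Gamma_d\le0.468\cdot1.02<0.48$, while $\Lambda\ge\frac12$. Apply Theorem 2(i) with $\epsilon=0.01$.

(ii) Here $\Lambda=\frac12$. By (i), $\delta_l:=\max_{u\subseteq B_l}|\Delta_u(z)|<0.468$. By Riemann approximation, $\delta_l$ converges as $l\to\infty$ to the maximum of $|\int_I(1/t-\log2)\,dt|$ over dyadic subintervals $I$ of $[1,2]$.

The whole interval gives zero, and its halves give $\frac12\log\frac98\approx0.059$. Quarters give less than $0.05$, and shorter intervals at most $(1-\log2)/8<0.04$. So $\delta_l\to\frac12\log\frac98$.

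Since $n_l^d\to1$ at every fixed level, $\limsup\Gamma_d<\frac12$ when $\tau\log\frac98<1$. When $\tau\log\frac98>1$, the top level gives $\liminf\Gamma_d>\frac12$. Theorem 2 yields both conclusions. ∎

**Proof of Theorem 3.**

*Step 1: Reduction to an orthogonal design.* The data are Gaussian and $\sum_h\rho_h^2$ stays bounded. So the sample second moments are within $O_p(T^{-1/2})=o_p(d_T)$ of their means. It follows that $\hat\Sigma\to I$ and $\hat c/d_T\to z$ in probability.

Comparing the objective (1) with its value at zero gives $\sup_\lambda\|\tilde\beta_\lambda\|=O_p(d_T)$. Put

$$\zeta=\{\hat c+(I-\hat\Sigma)\tilde\beta_\lambda\}/d_T.$$

By the subgradient conditions, $\tilde\beta_\lambda/d_T$ exactly solves the orthogonal problem with input $\zeta$ and tuning parameter $\lambda/d_T$. Moreover, $\zeta\to z$ in probability, uniformly in $\lambda$.

For $z$ itself, $(\Gamma_z,\Lambda_z)\approx(0.207,0.679)$ on both five-day trees and $(0.256,0.639)$ on the four-day tree. In each case the maximum defining $\Gamma_z$ is attained at the second week. Since $\Gamma_z<z_1-z_2=\frac12$, Lemma 4 applies at all grid points with probability tending to one.

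*Step 2: The claimed groups occur on the grid.* Divided by $d_T$, the third largest $\lambda_1$ tends to $10^{-8/9}z(S_L)$. This equals $0.465$ for $N=20$ and $0.553$ for $N=40$, and so lies in $(\Gamma_z,\Lambda_z)$.

Divided by $d_T$, the fourth largest $\lambda_2$ tends to $10^{-4/3}\approx0.046$. This is below $\bar z(B_3)$, which exceeds $0.087$ on all three trees, and above $\bar z(\{21,\dots,40\})\approx0.034$. By Lemma 4(a)–(b), this grid point gives the claimed groups.

*Step 3: They minimize the BIC.* For a set of lags $B$, put $F(B)=z(B)^2/|B|$ and $R(B)=\sum_{j\in B}z_j^2-F(B)$. Uniformly over the finitely many collections $\mathcal G$ of disjoint groups, Step 1 gives

$$\mathrm{RSS}/T=\|y\|^2/T-d_T^2\Big\{\sum_{B\in\mathcal G}F(B)+o_p(1)\Big\}.$$

The refitted coefficients are almost surely distinct and non-zero, so $Q=|\mathcal G|$. Therefore

$$\mathrm{BIC}=T\log(\|y\|^2/T)-\{J(\mathcal G)+o_p(1)\}\log T,\qquad J(\mathcal G)=\sum_{B\in\mathcal G}(\kappa F(B)-1).$$

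It suffices to show that the claimed groups uniquely maximize $J$ among the collections allowed by Lemma 4. We use the following values.

| $B$ | $F(B)$ | $R(B)$ | $z(B)\max B$ | $2\lvert B\rvert-1$ |
|---|---|---|---|---|
| 2 to 5 | 0.4117 | 0.0519 | 6.42 | 7 |
| 6 to 20 | 0.1152 | 0.0174 | 26.29 | 29 |
| 2 to 4 | 0.3912 | 0.0324 | 4.33 | 5 |
| 5 to 20 | 0.1433 | 0.0292 | 30.29 | 31 |

For $\kappa\in[9,19]$, each of these blocks satisfies $\kappa R(B)<1<\kappa F(B)$.

Suppose first that $\lambda_1/d_T<\Lambda_\zeta$. By Lemma 4(a) and (c), every group lies within one block. We can thus maximize $J$ block by block. Lag 1 is retained because $\kappa>1$. Lags 21 to 40 are dropped because $\kappa\sum_{j=21}^{40}j^{-2}<\kappa/40<1$.

On a block $B=\{n+1,\dots,n+|B|\}$ from the table, the single group $B$ strictly beats each alternative:

- Having no group scores $0<\kappa F(B)-1$.
- Two or more groups score at most $\kappa\{F(B)+R(B)\}-2<\kappa F(B)-1$.
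- One group of size $m<|B|$ has $F\le Z_m^2/m$, where $Z_m=z_{n+1}+\dots+z_{n+m}$. The sequence $(n+m)Z_m$ has increments $Z_m+1$, so it is convex. It is at most $2m-1$ at $m=1$ and, by the table, at $m=|B|$, and hence in between. It follows that $Z_{m-1}\le Z_m(2m-2)/(2m-1)$, so $Z_m^2/m$ increases strictly up to $F(B)$.

Suppose next that $\lambda_1/d_T\ge\Lambda_\zeta$. By Lemma 4(a)–(b), the groups, if any, are some $S_k$ with $k\ge2$ followed by whole blocks. Splitting $S_k$ into its blocks changes $J$ by at least

$$\kappa(1-1/n_2)\Lambda_z^2-(L-1).$$

This is at least $9\cdot0.369-3>0$ on the five-day trees and $9\cdot0.306-2>0$ on the four-day tree. So these collections score strictly less than one whose groups lie within blocks. This proves (i)–(iii).

Finally, the same expansion of RSS shows that the likelihood ratio statistic is at least $\{\kappa R(B_2)+o_p(1)\}\log T$, which diverges. ∎
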